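\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}
\title{A lower bound for subgradient extragradient methods with a bounded first step and a continuously chosen second step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Dong, Gibali and Jiang \cite{DGJ} improved the subgradient extragradient method for monotone variational inequalities by choosing the stepsize of its second step adaptively. The residual guaranteed after $N$ iterations is still of order $N^{-1/2}$, whereas the optimal order for first-order methods is $N^{-1}$.

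In this paper, we study how much any modification of the second step can gain. The first step evaluates the mapping at $s$ points, with bounded stepsizes. The second step moves along an arbitrary linear combination of these $s$ values, with weights of any size and sign. All coefficients may vary with the iteration and depend continuously on the inner products of everything computed so far. We prove that, for fixed $s$, each such method has residual $\Omega(N^{-1/2}\ln^{-5}N)$ at all of its first $N$ iterates on some monotone Lipschitz problem. So the exponent $1/2$ is optimal in this class. The obstruction is nonlinear: on unconstrained affine problems, a member of the class with $s=2$ attains the order $N^{-1}$.

\section{Introduction}

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous. The variational inequality (VI) problem asks for a point $x^*\in C$ with
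\begin{equation}\label{VI}
\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in C.
\end{equation}
It includes convex minimization, saddle point and complementarity problems, see \cite{FP}. For $C=\mathcal H$ it is the equation $F(x^*)=0$, and we call $\|F(x)\|$ the residual at $x$.

The one-step projection method $x^{k+1}=P_C(x^k-\alpha_kF(x^k))$ may diverge on such problems. The usual remedy is a two-step method, of which the prototype is Korpelevich's \textit{extragradient method} \cite{Kor},
\[
y^k=P_C(x^k-\alpha_kF(x^k)),\qquad x^{k+1}=P_C(x^k-\alpha_kF(y^k)).
\]
Many later methods keep the first step and change the second. He \cite{He} and Sun \cite{Sun} gave the second step its own, adaptively computed, stepsize; a recent interpretation of it as a Polyak stepsize is in \cite{YCGL}. Tseng \cite{Tseng} removed the second projection, and Censor, Gibali and Reich \cite{CGR} replaced it by a projection onto a half-space. Dong, Gibali and Jiang \cite{DGJ} combined the half-space with the adaptive stepsize.

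\begin{algorithm}\label{MSEM}\textbf{(The modified subgradient extragradient method)}
\[
y^k=P_C(x^k-\alpha_kF(x^k)),\qquad x^{k+1}=P_{T_k}(x^k-\gamma\rho_k\alpha_kF(y^k)),
\]
where $\gamma\in(0,2)$, $T_k=\{w\mid\langle x^k-\alpha_kF(x^k)-y^k,w-y^k\rangle\le0\}$ and
\[
\rho_k=\frac{\langle x^k-y^k,d^k\rangle}{\|d^k\|^2},\qquad d^k=x^k-y^k-\alpha_k(F(x^k)-F(y^k)).
\]
The stepsize $\alpha_k$ is found by backtracking from $\sigma>0$ until $\alpha_k\|F(x^k)-F(y^k)\|\le\mu\|x^k-y^k\|$, where $\mu\in(0,1)$.
\end{algorithm}

The first assertion of the next theorem is the main result of \cite{DGJ}. The second follows by summing the contraction inequality proved there.

\begin{theorem}\label{known}
If \eqref{VI} has a solution $x^*$, then the iterates of Algorithm \ref{MSEM} converge weakly to a solution, and
\[
\min_{0\le k\le N}\|x^k-y^k\|\le c(\gamma,\mu)\,\frac{\|x^0-x^*\|}{\sqrt{N+1}}.
\]
\end{theorem}

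The plain extragradient method has the same order, even at its last iterate \cite{GLG,COZ}. Yoon and Ryu \cite{YR} showed that the optimal order of the residual is $N^{-1}$, and attained it with a method that stores the starting point and uses it at every iteration. Golowich et al.\ \cite{GPDO} proved, on bilinear problems, that methods which carry over only the current iterate cannot improve on $N^{-1/2}$ if their coefficients are constant.

Varying coefficients escape that argument. On unconstrained bilinear problems, Wu et al.\ \cite{WZCL} obtained the order $N^{-1+\varepsilon}$ with unbounded stepsizes in both extragradient steps, and Shugart and Altschuler \cite{SA} obtained $N^{-1}$ with signed, player-dependent stepsizes. In convex minimization, long steps accelerate the gradient method even on nonlinear problems \cite{AP}. This leads to the following question.
\vskip 2mm

\textbf{Can a better second step improve the order of convergence of the subgradient extragradient method, and not only the constant?}
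\vskip 2mm

We give a negative answer, up to a logarithmic factor, for a class of second steps much wider than a change of stepsize. The first step may evaluate $F$ at $s$ points, with total stepsize at most $\sigma$. The second step may use any real linear combination of these values. The coefficients are chosen by a rule that is continuous in the inner products of all the data, and the best of $M$ such rules may be selected in hindsight. Theorem \ref{main} gives a problem with $\|x^0-x^*\|\le R$ on which
\begin{equation}\label{bound}
\min_{0\le k\le N}\|F(x^k)\|\ \ge\ \frac{c}{s^7\ln^5(2sMN)}\cdot\frac{\min\{L,1/\sigma\}\,R}{\sqrt N},
\end{equation}
where $c>0$ is an absolute constant. Affine equations cannot give such a bound, by Theorem \ref{affine}.

The closest earlier arguments are the lower bounds of Ma and Chen \cite{MC} for gradient descent with prescribed nonnegative stepsizes, see also \cite{JCY,YL}. As in those works, we use a mapping that is constant on long stretches and turn the long steps against the method. They follow one explicit trajectory, whereas with arbitrary signed weights the trajectories may be chaotic. We therefore follow the image of a whole interval of starting points under a scalar self-similar staircase, in the manner of covering arguments for interval maps \cite{LY}. We then pass from prescribed to adaptive coefficients by Ky Fan's inequality.

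Section \ref{Sec:Pre} collects the tools. The class of methods is defined, and the lower bound is proved, in Section \ref{Sec:Main}. Section \ref{Sec:Aff} treats affine problems, and Section \ref{Sec:Final} describes what remains open.

\section{Preliminaries}\label{Sec:Pre}

We regard $\mathbb C$ as the Euclidean plane. The letters $c,c_1,c_2,\dots$ denote positive absolute constants. For a function $g$ on an interval $I$ of length $|I|$, put $\|g\|_I=\max_I|g|$.

\begin{lemma}\label{poly}
Let $g$ be a complex polynomial of degree at most $d$, and let $I$ be a compact interval.
\begin{itemize}
\item[\rm(a)] $\|g^{(j)}\|_I\le(2d^2/|I|)^j\,\|g\|_I$ for all $j\ge1$.
\item[\rm(b)] If $I=[-a,a]$, then $|g''(0)|\le2d^2a^{-2}\|g\|_I$.
\item[\rm(c)] $\|g\|_I^2\le(d+1)^2\,|I|^{-1}\int_I|g|^2$.
\end{itemize}
\end{lemma}

These facts are classical, see \cite{BE}. Part (a) is Markov's inequality, iterated. Part (b) follows from Bernstein's inequality $|g'(t)|\le d\|g\|_I/\sqrt{a^2-t^2}$, applied to $g$ on $I$ and then to $g'$ on $I/\sqrt2$. Part (c) follows by expanding $g$ in Legendre polynomials. We also need a special case of Ky Fan's inequality.

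\begin{lemma}\label{fan}{\rm\cite{Fan}}
Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\phi:X\times X\to\mathbb R$ be continuous in its first argument and affine in its second, with $\phi(\nu,\nu)=0$ for all $\nu$. Then there is $\nu\in X$ such that $\phi(\nu,\nu')\le0$ for all $\nu'\in X$.
\end{lemma}

The hard problem will be assembled from planar ones.

\begin{definition}
A \texttt{test problem} $\theta$ consists of a mapping $F_\theta:\mathbb C\to\mathbb C$ and a starting point $x^0_\theta$ of one of the following two kinds.
\begin{itemize}
\item A rotation: $F_\theta(u)=\ii\omega u$ and $x^0_\theta=1$, where $\omega\in[0,1]$.
\item A scalar problem: $F_\theta(u)=f(\operatorname{Re}u)$ and $x^0_\theta\in[-1,1]$, where $f:\mathbb R\to\mathbb R$ is odd, nondecreasing and $1$-Lipschitz continuous.
\end{itemize}
\end{definition}

Let $\Theta$ be the disjoint union of the two families, with locally uniform convergence of the functions $f$. By the Arzel\`a--Ascoli theorem, $\Theta$ is compact and metrizable. The map $(\theta,u)\mapsto F_\theta(u)$ is continuous. The set $\mathcal P(\Theta)$ of Borel probability measures on $\Theta$ is convex and compact in the weak$^*$ topology.

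\begin{definition}
For $\pi\in\mathcal P(\Theta)$, the \texttt{mixture} $\pi$ is the problem with
\[
C=\mathcal H=L^2(\pi;\mathbb C),\qquad F(x)(\theta)=F_\theta(x(\theta)),\qquad x^0(\theta)=x^0_\theta .
\]
\end{definition}

Each $F_\theta$ is monotone and $1$-Lipschitz continuous and vanishes at $0$, so the same holds for $F$. Thus $x^*=0$ is a solution, and $\|x^0\|\le1$.

\section{The Subgradient Extragradient Method with a General Second Step}\label{Sec:Main}

We first describe the methods to which the lower bound applies.

\begin{algorithm}\label{GEN}\textbf{(The method with a general second step)}
Fix an integer $s\ge1$.

\textbf{Step 0}: Take $x^0\in\mathcal H$ and put $k=0$.

\textbf{Step 1}: Put $y^{k,1}=x^k$. For $j=2,\dots,s$, choose real numbers $\alpha^k_{jl}$, $l<j$, and compute
\[
v^{k,j}=x^k-\sum_{l<j}\alpha^k_{jl}F(y^{k,l}),\qquad y^{k,j}=P_C(v^{k,j}).
\]

\textbf{Step 2}: Let $T_k=\{w\mid\langle v^{k,j}-y^{k,j},w-y^{k,j}\rangle\le0,\ j=2,\dots,s\}$. Choose real numbers $\beta^k_1,\dots,\beta^k_s$ and compute
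\[
x^{k+1}=P_{T_k}\Big(x^k-\sum_{j=1}^s\beta^k_jF(y^{k,j})\Big).
\]
Increase $k$ by one and go to \textbf{Step 1}.
\end{algorithm}

\begin{definition}
A \texttt{continuous rule} determines each coefficient as a function of the Gram matrix of the following vectors: $x^0-x^*$, and all values of $F$ computed before the coefficient is used. The function may depend on the indices of the coefficient and on $N$, $L$ and $R$. It must be continuous at every Gram matrix with positive diagonal.
\end{definition}

\begin{remark}
\begin{itemize}
\item[\rm(1)] Algorithm \ref{MSEM} is the case $s=2$, $\alpha^k_{21}=\alpha_k$, $\beta^k_1=0$, $\beta^k_2=\gamma\rho_k\alpha_k$.
\item[\rm(2)] Any prescribed sequence of coefficients is a continuous rule. A continuous rule may also use information that is not available in practice, such as the distances of the iterates from the solution $x^*$ when $C=\mathcal H$.
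\item[\rm(3)] The lower bound is proved for $C=\mathcal H$, where all projections are the identity. It therefore also applies if $P_{T_k}$ is replaced by $P_C$, as in \cite{He,Sun}, or by an explicit correction, as in \cite{Tseng}.
\end{itemize}
\end{remark}

\subsection{Convergence Rate Analysis}

We impose two conditions. Neither restricts the size or the sign of the weights $\beta_j^k$.

\begin{condition}\label{C1}
There is $\sigma>0$ such that the coefficients always satisfy $\sum_{l<j}|\alpha^k_{jl}|\le\sigma$ for all $k$ and $j$.
\end{condition}

\begin{condition}\label{C2}
The coefficients of the first $N$ iterations are produced by one of $M$ given continuous rules. Which rule is used may depend on the problem in any way.
\end{condition}

In the three lemmas below, $C=\mathcal H$, and the coefficients of the iterations $k=0,\dots,N-1$ are \emph{fixed numbers} satisfying Condition \ref{C1} with $\sigma=1$. We write $x^k_\theta$ for the iterates on the test problem $\theta$.

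Define real polynomials by
\[
g_{kj}(z)=1-z\sum_{l<j}\alpha^k_{jl}g_{kl}(z),\qquad q_k(z)=\sum_{j=1}^s\beta^k_jg_{kj}(z),\qquad p_k(z)=1-zq_k(z).
\]
Then $\deg q_k<s$. Suppose that $F$ agrees at $y^{k,1},\dots,y^{k,s}$ with a scalar affine function of real or complex slope $z$. Induction on $j$ gives
\begin{equation}\label{lin}
F(y^{k,j})=g_{kj}(z)F(x^k),\qquad x^{k+1}=x^k-q_k(z)F(x^k).
\end{equation}
In particular, on the rotation with parameter $\omega$,
\begin{equation}\label{rot}
|F_\theta(x^N_\theta)|=|\omega P(\ii\omega)|,\qquad\text{where }P=p_0p_1\cdots p_{N-1}.
\end{equation}
Put
\[
m=4s^2,\qquad B=8m^2=128s^4,\qquad \ell_j=2j/B\quad(j=1,\dots,m).
\]
We attach to iteration $k$ its \emph{net stepsize} $\tau_k$ and its \emph{strength} $S_k$,
\[
\tau_k=q_k(0)=\sum_j\beta^k_j,\qquad S_k=\max_{1\le j\le m}|q_k(\ell_j)|.
\]
The first lemma says that only strong iterations can damp a slow rotation quickly.

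\begin{lemma}\label{L1}
For $|\omega|\le1/B$ we have
\[
|p_k(\ii\omega)|\ge(1-BS_k\omega^2)\sqrt{1+\tau_k^2\omega^2}.
\]
\end{lemma}

\textit{Proof.}
Let $I=[0,\ell_m]=[0,1/(4m)]$, so that $2s^2/|I|=B/4$. Lemma \ref{poly}(a) gives $\|q_k^{(j)}\|_I\le(B/4)^j\|q_k\|_I$. Every point of $I$ is within $2/B$ of some $\ell_j$. Hence $\|q_k\|_I\le S_k+\frac12\|q_k\|_I$, that is, $\|q_k\|_I\le2S_k$. By Taylor's formula, for complex $|z|\le1/B$,
\[
|q_k(z)-\tau_k|\le2S_k(e^{B|z|/4}-1)\le BS_k|z|.
\]
Thus $|p_k(\ii\omega)|\ge|1-\ii\tau_k\omega|-BS_k\omega^2$. Since $|1-\ii\tau_k\omega|\ge1$, the claim follows. $\Box$
\vskip 2mm

If the final residual exceeds $M$ on some test problem, then a hard problem has already been found. So we study coefficients for which
\begin{equation}\label{stable}
|F_\theta(x^N_\theta)|\le M\quad\text{for all }\theta\in\Theta.
\end{equation}
For $S>0$ put
\[
n(S)=\#\{k\mid S_k\ge S\},\qquad t(S)=\sum_{k:\,S_k<S}|\tau_k|.
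\]
The next lemma is the main step. It shows that each strong iteration has to be paid for by a proportional amount of net stepsize.

\begin{lemma}\label{L2}
If \eqref{stable} holds, then for every $S\ge650B$,
\begin{equation}\label{count}
n(S)\le\log_2(MS)+10^5\,\frac{t(S)}S.
\end{equation}
\end{lemma}

\textit{Proof.}
Put $\eta=650/S\le1/B$. We define a continuous function $f$ on $[1,3]$ with $f(1)=\eta$. Starting at $1$, place consecutive intervals $J_1,\dots,J_m$ of lengths $|J_j|=2\eta/(m\ell_j)$, and let $f$ have slope $\ell_j$ on $J_j$. The total length of these intervals is at most $2\eta/\ell_1=\eta B\le1$, and the total rise of $f$ is $2\eta$. On the rest of $[1,3]$, which contains $[2,3]$, let $f=3\eta$.

Extend $f$ to $\mathbb R$ by
\[
f(3u)=3f(u),\qquad f(-u)=-f(u).
\]
Then $f$ is odd, nondecreasing and $1$-Lipschitz continuous, and $f(u)\ge\eta u/3$ for $u\ge0$.

Let $\Psi_k:\mathbb R\to\mathbb R$ be the map $x^k\mapsto x^{k+1}$ for $F=f$. It is continuous and odd, and $\Psi_k(3u)=3\Psi_k(u)$. By the intermediate value theorem, the points $x^k$ that arise from starting points $x^0\in[-1,1]$ fill an interval $[-r_k,r_k]$, with $r_0=1$. We prove two claims, assuming $r_k>0$.
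\vskip 2mm

\emph{Claim 1. If $S_k\ge S$, then $r_{k+1}\ge108\,r_k$.}

After scaling by a power of $3$, we may assume that $2\le r_k<6$. Choose $j$ with $|q_k(\ell_j)|\ge S$, and let $u$ be the midpoint of $J_j$. Then $u\in[1,2]\subset[-r_k,r_k]$. Half the length of $J_j$ is at least $\eta/(m\ell_m)=4\eta$, and $\eta\le f\le3\eta$ on $J_j$. Start iteration $k$ at $u$. By Condition \ref{C1} and induction, each evaluation point is within $3\eta$ of $u$, and so lies in $J_j$. Now \eqref{lin} gives
\[
r_{k+1}\ge|\Psi_k(u)|=|u-q_k(\ell_j)f(u)|\ge\eta S-2=648\ge108\,r_k.
\]

\emph{Claim 2. If $k\le l<N$ and $\sum_{k\le j<l}|\tau_j|\le1/(18\eta)$, then $r_{l+1}\ge r_k/54$.}

Note that $\tau_l$ is not restricted. After scaling, we may assume that $3\le r_k<9$. Take any $x^k\in[7/3,8/3]$. As long as all computed values of $f$ equal $3\eta$, the next evaluation point in the iterations $k,\dots,l$ is within
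\[
3\eta\Big(\frac1{18\eta}+1\Big)\le\frac13
\]
of $x^k$. It therefore lies in $[2,3]$, where $f=3\eta$ again. Hence $\Psi_l\circ\cdots\circ\Psi_k$ acts on $[7/3,8/3]$ as a translation. The image has length $1/3$, so $r_{l+1}\ge1/6\ge r_k/54$.
\vskip 2mm

The iterations with $S_k<S$ form at most $n(S)+1$ runs of consecutive indices. Cut each run into blocks from left to right, closing a block as soon as its sum of $|\tau_k|$ exceeds $1/(18\eta)$ or the run ends. Claim 2 applies to every block, and the number of blocks is at most
\[
n(S)+1+18\eta\,t(S)=n(S)+1+11700\,t(S)/S.
\]
Apply the two claims in the order of the iterations. Some starting point in $[-1,1]$ leads to $x^N=r_N$, so \eqref{stable} yields
\[
M\ge f(r_N)\ge\frac{650}{3S}\,108^{n(S)}\,54^{-n(S)-1-11700\,t(S)/S}\ge\frac1S\,2^{\,n(S)-70200\,t(S)/S}.
\]
Taking logarithms gives \eqref{count}. $\Box$
\vskip 2mm

We now deduce that slow rotations survive. Let $\pi_0\in\mathcal P(\Theta)$ be the measure on the rotations with density $1/(\omega\ln^2(e/\omega))$, $0<\omega\le1$. Put $\Lambda=\ln(2sMN)$.

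\begin{lemma}\label{L3}
If \eqref{stable} holds, then
\[
\Big(\int|F_\theta(x^N_\theta)|^2\,d\pi_0(\theta)\Big)^{1/2}\ge\frac{c_1}{s^7\Lambda^5\sqrt N}.
\]
\end{lemma}

\textit{Proof.}
We first bound the net stepsizes crudely. Let $D=sN+1$ and $g(\omega)=\omega P(\ii\omega)$. Since $P$ is real, \eqref{rot} and \eqref{stable} give $\|g\|_{[-1,1]}\le M$. By Lemma \ref{poly}(a), $|g^{(j)}(0)|\le MD^{2j}$. For complex $|\omega|\le1/(MD^4)$ it follows that
\[
|P(\ii\omega)-1|\le\sum_{j\ge2}\frac{MD^{2j}|\omega|^{j-1}}{j!}\le\sum_{j\ge2}\frac1{j!}<1 .
\]
So $P$ has no zero in this disc. As $\tau_k=-p_k'(0)$ is the sum of the reciprocals of the zeros of $p_k$, we get
\begin{equation}\label{crude}
\sum_k|\tau_k|\le MD^5.
\end{equation}

Let $\Sigma$ be the smallest of the numbers $2^j\cdot650BN$, $j\ge0$, for which $t(\Sigma)\le\Sigma$. Since $t$ is nondecreasing,
\begin{equation}\label{alt}
\text{either}\quad\Sigma=650BN\quad\text{or}\quad t(\Sigma)\ge t(\Sigma/2)>\Sigma/2.
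\end{equation}
By \eqref{crude}, $\Sigma\le\max\{650BN,2MD^5\}$, and hence $\ln(M\Sigma)\le c_2\Lambda$. Let $K=\{k\mid S_k<\Sigma\}$. Lemma \ref{L2} gives $n(\Sigma)\le c_3\Lambda$. Since $n(S)\le N$, and $t(S)\le\Sigma$ for $S\le\Sigma$, it also gives
\[
\sum_{k\in K}S_k\le\int_0^\Sigma n(S)\,dS\le650BN+\Sigma\log_2(M\Sigma)+10^5\,\Sigma\ln\Sigma=:W.
\]
Here $\Sigma\le W\le c_4\Lambda\Sigma$.

Put $a=(2BW)^{-1/2}$, and note that $a\le1/B$. For $|\omega|\le a$ we have $\sum_{k\in K}BS_k\omega^2\le1/2$, so Lemma \ref{L1} implies
\[
\prod_{k\in K}|p_k(\ii\omega)|\ge\frac12\Big(1+\omega^2\sum_{k\in K}\tau_k^2\Big)^{1/2}.
\]
In the first case of \eqref{alt}, $1\ge2B\Sigma\omega^2=\omega^2\Sigma^2/(325N)$. In the second case, the Cauchy--Schwarz inequality gives $\sum_{k\in K}\tau_k^2\ge t(\Sigma)^2/N\ge\Sigma^2/(4N)$. In both cases,
\begin{equation}\label{weak}
|\omega P(\ii\omega)|\ge\frac{\Sigma}{40\sqrt N}\,|G(\omega)|\quad(|\omega|\le a),\qquad\text{where }G(\omega)=\omega^2\prod_{k\notin K}p_k(\ii\omega).
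\end{equation}

The polynomial $G$ has degree $d\le2+s\,n(\Sigma)\le c_5s\Lambda$. Moreover $G''(0)=2$, and $|G|$ is even on $\mathbb R$. By Lemma \ref{poly}(b) and (c),
\begin{equation}\label{strong}
\Big(\frac1a\int_0^a|G|^2\Big)^{1/2}\ge\frac{\|G\|_{[-a,a]}}{d+1}\ge\frac{a^2}{2d^3}.
\end{equation}
The density of $\pi_0$ decreases on $(0,1/e]$, so it is at least $1/(a\ln^2(e/a))$ on $(0,a]$. Also $\ln(e/a)\le c_6\Lambda$. Combining \eqref{rot}, \eqref{weak} and \eqref{strong}, we obtain
\[
\Big(\int|F_\theta(x^N_\theta)|^2d\pi_0\Big)^{1/2}\ge\frac1{c_6\Lambda}\cdot\frac{\Sigma}{40\sqrt N}\cdot\frac1{4BWd^3}.
\]
It remains to insert $B=128s^4$, $W\le c_4\Lambda\Sigma$ and $d\le c_5s\Lambda$. $\Box$
\vskip 2mm

The test problem that defeats a sequence of coefficients depends on that sequence, while an adaptive rule makes the sequence depend on the problem. In the proof of the main theorem, Lemma \ref{fan} resolves this circularity.

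\begin{theorem}\label{main}
Let $L,R>0$, let $s,M,N\ge1$ be integers, and assume that Algorithm \ref{GEN} satisfies Conditions \ref{C1} and \ref{C2}. Then there are a finite-dimensional space $C=\mathcal H$, a monotone and $L$-Lipschitz continuous mapping $F$ with a zero $x^*$, and a point $x^0$ with $\|x^0-x^*\|\le R$, such that
\[
\min_{0\le k\le N}\|F(x^k)\|\ \ge\ \frac{c}{s^7\ln^5(2sMN)}\cdot\frac{\min\{L,1/\sigma\}\,R}{\sqrt N},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\textit{Proof.}
Put $L'=\min\{L,1/\sigma\}$. The run on the mapping $x\mapsto L'RF(x/R)$ from $Rx^0$ is $R$ times the run on $F$ from $x^0$ with all coefficients multiplied by $L'$. This scaling preserves continuity of the rules, and $L'\sigma\le1$. So we may assume that $L=R=\sigma=1$.

Let $X$ be the compact convex set of families $\nu=(\nu_{rk})$ of measures in $\mathcal P(\Theta)$, indexed by $1\le r\le M$ and $1\le k\le N$. With $\nu$ we associate the mixture
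\[
\pi_\nu=\frac12\,\pi_0+\frac1{2MN}\sum_{r,k}\nu_{rk}.
\]
Let $h^r(\nu)$ be the vector of all coefficients that rule $r$ chooses in $N$ iterations on this mixture.

We claim that $h^r$ is continuous. For a given vector $h$ of coefficients, the algorithm acts on a mixture separately in each component $\theta$. On a test problem, all computed points and values are jointly continuous in $(\theta,h)$. The entries of the Gram matrices of the mixture are integrals of products of these quantities over the compact space $\Theta$. They are therefore jointly continuous in $(\nu,h)$.

The diagonal entries are positive because of the term $\frac12\pi_0$. Indeed, on the rotations $x^0_\theta=1$, and by \eqref{lin} each computed value is $\ii\omega$ times a polynomial in $\omega$ with constant term $1$. Each coefficient is thus a continuous function of $\nu$ and of the coefficients chosen before it. The claim follows by induction.

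Write $E_k(\theta,h)=|F_\theta(x^k_\theta)|^2$ for the run with coefficients $h$, and define
\[
\phi(\nu,\nu')=\sum_{r,k}\int E_k(\theta,h^r(\nu))\,d(\nu'_{rk}-\nu_{rk})(\theta).
\]
Lemma \ref{fan} gives $\nu\in X$ with $\phi(\nu,\cdot)\le0$. Fix this $\nu$ and write $h^r=h^r(\nu)$. Replacing a single component of $\nu$ by a point mass, we find
\begin{equation}\label{eq}
\int E_k(\theta,h^r)\,d\nu_{rk}(\theta)=\max_{\theta\in\Theta}E_k(\theta,h^r)\quad\text{for all }r,k.
\end{equation}

Now run rule $r$ on the mixture $\pi_\nu$, and fix $0\le k\le N$. Then $\|F(x^k)\|^2=\int E_k(\theta,h^r)\,d\pi_\nu$. There are two cases.
\begin{itemize}
\item Suppose that $\max_\theta E_k(\theta,h^r)>M^2$. Then $k\ge1$, since $E_0\le1$, and \eqref{eq} gives $\|F(x^k)\|^2\ge M^2/(2MN)\ge1/(2N)$.
\item Otherwise, replace the coefficients of the iterations $k,\dots,N-1$ in $h^r$ by zeros. The new coefficients satisfy \eqref{stable}, because their $N$th iterate is $x^k_\theta$. Lemma \ref{L3} gives $\|F(x^k)\|^2\ge c_1^2/(2s^{14}\Lambda^{10}N)$.
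\end{itemize}
So the required bound holds on $\pi_\nu$ for all $M$ rules at once.

It remains to make the dimension finite. Let $\Gamma(\theta)$ be the list, for $r=1,\dots,M$, of the Gram matrices of $x^0_\theta$, of the $sN$ computed values and of $F_\theta(x^N_\theta)$ in the run with coefficients $h^r$. The integral $\int\Gamma\,d\pi_\nu$ lies in the convex hull of the compact finite-dimensional set $\Gamma(\Theta)$. Hence it equals $\int\Gamma\,d\pi$ for a finitely supported $\pi\in\mathcal P(\Theta)$. By induction, on the mixture $\pi$ each rule receives the same Gram matrices and chooses the same coefficients as on $\pi_\nu$. The residuals are then also the same. $\Box$

\begin{remark}
\begin{itemize}
\item[\rm(1)] The line search does not take Algorithm \ref{MSEM} out of the scope of the theorem. If $L$ is replaced by $\min\{L,\mu/\sigma\}$, the trial stepsize $\sigma$ is always accepted. For $C=\mathcal H$, the weight $\beta^k_2=\gamma\sigma\langle F(x^k),F(y^k)\rangle/\|F(y^k)\|^2$ is then given by a continuous rule.

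Conversely, for $C=\mathcal H$ we have $\|x^k-y^k\|=\alpha_k\|F(x^k)\|$, and backtracking keeps $\alpha_k$ above a fixed multiple of $\min\{\sigma,1/L\}$. So Theorem \ref{known} shows that, for fixed $s\ge2$, $M$ and $\sigma L$, the residual rate of Algorithm \ref{MSEM} matches the lower bound up to a logarithmic factor.

\item[\rm(2)] A rule that makes at most $b$ binary decisions, and is continuous once their outcomes are fixed, satisfies Condition \ref{C2} with $M=2^b$. By \eqref{bound}, the exponent $1/2$ cannot be improved as long as $s$, $b$ and $\sigma L$ are at most $N^{o(1)}$.

\item[\rm(3)] Continuity was used only at the Gram matrices produced by the mixtures $\pi_\nu$. For the first step $y^{k,j+1}=y^{k,j}-\alpha F(y^{k,j})$ with a fixed $\alpha>0$, the polynomials $g_{kj}(z)=(1-\alpha z)^{j-1}$ are linearly independent. Hence so are the $s$ values computed in one iteration on these mixtures. The theorem therefore also covers least squares choices of the weights, such as Anderson acceleration \cite{And} applied after every $s$ plain steps and then restarted.

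\item[\rm(4)] The hard mapping comes from a smooth convex--concave saddle point problem. Indeed, for $u=v+\ii w$, each $F_\theta$ is the saddle mapping of $-\omega vw$ or of $\int_0^vf$. For prescribed coefficients and the last iterate, Lemma \ref{L3} shows that a single planar test problem suffices.
\end{itemize}
\end{remark}

\section{Comparison with Affine Problems}\label{Sec:Aff}

Methods of this type are often tested on affine mappings, as in \cite{DGJ}. We show that unconstrained affine problems behave quite differently from Theorem \ref{main}, even with the usual first step. The proof uses the classical device of realizing a polynomial one factor at a time \cite{Young}.

\begin{theorem}\label{affine}
Let $L,\alpha>0$ and $N\ge1$. Take $C=\mathcal H$, $s=2$ and $\alpha^k_{21}=\alpha$ in Algorithm \ref{GEN}. There are weights $\beta^k_1,\beta^k_2$, depending only on $L$, $\alpha$ and $N$, such that
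\[
\|F(x^N)\|\le\frac{8L\|x^0-x^*\|}{N+1}
\]
for every affine, monotone and $L$-Lipschitz continuous $F$ with a zero $x^*$, and every $x^0$.
\end{theorem}

\textit{Proof.}
Write $F(x)=A(x-x^*)$. Put $\lambda=1/(2L)$ and
\[
U(z)=1-\lambda z+\lambda^2z^2,\qquad Q(z)=\frac1{N+1}\sum_{j=0}^NU(z)^j.
\]
The real polynomial $Q$ has degree $2N$, and $Q(0)=1$. So it is a product of $N$ real quadratics with constant term $1$. Each such quadratic has the form
\[
p_k(z)=1-(\beta^k_1+\beta^k_2)z+\alpha\beta^k_2z^2
\]
for suitable weights. With these weights, $x^N-x^*=Q(A)(x^0-x^*)$.

For $u\in\mathcal H$ and $v=u-\lambda Au$, monotonicity gives $\langle Av,u\rangle\ge\lambda\langle Av,Au\rangle$. Hence
\[
\|U(A)u\|^2=\|u-\lambda Av\|^2\le\|u\|^2-\lambda^2\|Au\|^2+\lambda^2\|A(v-u)\|^2\le\|u\|^2.
\]
Since $\|(I-\lambda A)^{-1}\|\le2$ and
\[
\lambda(I-\lambda A)AQ(A)=\frac{I-U(A)^{N+1}}{N+1},
\]
we conclude that $\|AQ(A)\|\le8L/(N+1)$. $\Box$

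\section{Final Remarks}\label{Sec:Final}

Suppose that the first step is bounded and uses a fixed number of evaluations. We have shown that no continuously chosen second step in the span of these values improves the worst-case exponent $1/2$. Such a step can reach the optimal exponent $1$ on affine equations, but the strong iterations needed for any polynomial gain make the method unstable on a scalar staircase. By contrast, one stored point is enough for the optimal exponent on nonlinear equations \cite{YR}.

Several cases are not covered by Theorem \ref{main}. These are first steps whose length grows like a power of $N$, discontinuous or randomized rules that make a power of $N$ decisions, and methods such as Popov's \cite{Popov} that move along values of $F$ from earlier iterations. The powers of $s$ and of the logarithm in \eqref{bound} have not been optimized, and we do not know whether the logarithm can be removed.

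\begin{thebibliography}{99}

\bibitem{AP} J.M. Altschuler and P.A. Parrilo, Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization, Math. Program. (2025).

\bibitem{And} D.G. Anderson, Iterative procedures for nonlinear integral equations, J. ACM 12 (1965), 547--560.

\bibitem{BE} P. Borwein and T. Erd\'elyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.

\bibitem{COZ} Y. Cai, A. Oikonomou and W. Zheng, Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities, arXiv:2204.09228.

\bibitem{CGR} Y. Censor, A. Gibali and S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318--335.

\bibitem{DGJ} Q.-L. Dong, A. Gibali and D. Jiang, A modified subgradient extragradient method for solving the variational inequality problem, arXiv:1801.00561.

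\bibitem{FP} F. Facchinei and J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

\bibitem{Fan} K. Fan, A minimax inequality and applications, in: Inequalities III, Academic Press, New York, 1972, 103--113.

\bibitem{GPDO} N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, Proc. COLT, 2020.

\bibitem{GLG} E. Gorbunov, N. Loizou and G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, Proc. AISTATS, 2022.

\bibitem{He} B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69--76.

\bibitem{JCY} M. Jung, H. Cho and C. Yun, Stronger lower bounds for (non-)anytime acceleration of gradient descent, arXiv:2609.04032.

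\bibitem{Kor} G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976), 747--756.

\bibitem{LY} T.-Y. Li and J.A. Yorke, Period three implies chaos, Amer. Math. Monthly 82 (1975), 985--992.

\bibitem{MC} J. Ma and Y. Chen, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

\bibitem{Popov} L.D. Popov, A modification of the Arrow--Hurwicz method for search of saddle points, Math. Notes 28 (1980), 845--848.

\bibitem{SA} H. Shugart and J.M. Altschuler, Negative stepsizes make gradient-descent-ascent converge, preprint, 2025.

\bibitem{Sun} D.F. Sun, A class of iterative methods for solving nonlinear projection equations, J. Optim. Theory Appl. 91 (1996), 123--140.

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.

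\bibitem{WZCL} Y. Wu, W. Zheng, Y. Cai and H. Luo, Accelerating min-max optimization via power-law stepsizes, arXiv:2606.01764.

\bibitem{YL} Y. Ye and K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152.

\bibitem{YCGL} T. Yoon, S. Choudhury, E. Greenberg and N. Loizou, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581.

\bibitem{YR} T. Yoon and E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. ICML, 2021.

\bibitem{Young} D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953), 243--255.

\end{thebibliography}

\end{document}
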